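\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{ex}{Example}

\begin{document}
\title{How Much Can Noise Shrink the Star Body of a Distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}
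\maketitle

\begin{abstract}
A distribution on $\R^d$ induces a star body. Its gauge is the optimal homogeneous regularizer for the distribution, and its volume determines the optimal loss. Critic-based regularizer learning compares the bodies induced by clean and by noisy data. We ask whether additive noise can shrink this body, that is, whether it can make data easier to regularize. Centered noise cannot do so for convex regularizers. For star body regularizers we show that it can, and we determine by how much. Gaussian noise can multiply the optimal loss by a factor arbitrarily close to $d/(d+1)$, and never by less. The same holds for Laplace noise and all other nonzero symmetric self-decomposable noise, and no noise that is almost surely nonzero has a better constant. We also find the sharp constants for the bodies arising in Hellinger and $\alpha$-divergence losses. Even a Euclidean ball can be shrunk: under white Gaussian noise the sharp volume ratio is $\Gamma(\frac{2d+1}{d+1})$, and under random sign noise it is zero. Finally, we prove that under Gaussian noise the optimal loss obeys an entropy power inequality with best constant $1-\Theta(1/d)$. For squared gauges the best constant is $1-(\log d-\log\log d+O(1))/d$.
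\end{abstract}

\section{Introduction}

Variational methods for inverse problems rely on a regularizer to tell plausible signals from implausible ones. It is now common to learn this functional from data. In the critic-based approach of Lunz, \"Oktem and Sch\"onlieb \cite{Lunz}, it is trained to be small on a clean distribution $\Dcal_r$ and large on a noisy distribution $\Dcal_n$.

For gauges $\|\cdot\|_K$ of star bodies, such training has a geometric description. A distribution $\Dcal$ with density $p$ induces a star-shaped set $L$ with radial function $\rho_L(u)^{d+1}=\int_0^\infty t^dp(tu)\dd t$. The unit-volume body minimizing $\E_{\Dcal}\|x\|_K$ is a dilate of $L$, and the optimal loss is $d\vol(L)^{(d+1)/d}$ \cite{LOSC}. Thus a small body means that the data are easy to regularize. Leong, O'Reilly and Soh \cite{LOS} showed that optimal critics are governed by the bodies $L_r$ and $L_n$ of the two distributions. Their Theorem~3 identifies the optimal adversarial regularizer when $L_n$ lies strictly inside $L_r$.

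The experiments in \cite{LOS} concern denoising, where $\Dcal_n$ is the law of $X+Z$ for $X\sim\Dcal_r$ and independent centered noise $Z$. In this setting the containment always fails, unless the objective is reweighted. Indeed, by Jensen's inequality,
\[
\int_{\Sph}\rho_{L_n}^{d+1}\dd u=\E|X+Z|\ge\E|X|=\int_{\Sph}\rho_{L_r}^{d+1}\dd u .
\]
This suggests that noise should enlarge the body, as it enlarges entropy and every convex loss. Does it? If $L_n$ can have smaller volume than $L_r$, how much smaller can it be? And how fast must the body grow when the noise is strong?

\subsection{Our contributions}

Write $N_1(\Dcal)$ for the infimum of $\E_{\Dcal}\|x\|_K$ over unit-volume star bodies, and let $\nu$ be the law of the noise. We answer these questions in every dimension $d\ge2$.

\begin{enumerate}
\item For Gaussian, Laplace, and all other symmetric self-decomposable noise, we prove
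\[
N_1(\Dcal_n)\ge\frac{d}{d+1}N_1(\Dcal_r),\qquad\text{that is,}\qquad
\vol(L_n)\ge\Big(\frac{d}{d+1}\Big)^{\frac{d}{d+1}}\vol(L_r).
\]
The constant cannot be improved for any $\nu$ with $\nu(\{0\})=0$. We obtain the sharp constant for all powers of the gauge, including the negative power in the Hellinger loss of \cite{LOS}.
\item We show that shrinkage occurs for every prescribed shape of $L_r$. We compute its exact extent for a ball under white Gaussian noise, and for every shape under discrete noise.
\item For Gaussian noise, we prove the entropy power inequality
\[
N_1(\Dcal_n)^2\ge e^{-C/d}\big(N_1(\Dcal_r)^2+N_1(\nu)^2\big),
\]
which is optimal up to the absolute constant $C$. For squared gauges this inequality is false in high dimensions, and we determine the best constant up to $O(1/d)$.
\end{enumerate}

Sections \ref{sec:sharp}, \ref{sec:shape} and \ref{sec:epi} treat these three topics in turn. Section \ref{sec:disc} lists what remains open. Complete proofs are in Appendix \ref{app}.

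\subsection{Related work}

The closest works are \cite{LOSC,LOS}. In \cite{LOSC}, regularizers learned from noisy data are shown to converge to clean ones as the noise vanishes. Later papers treat worst-case Wasserstein perturbations \cite{LOS25} and direction-dependent rescalings of the data \cite{NL}. Bodies defined by radial moments of a density go back to Ball \cite{Ball} and to Lutwak, Yang and Zhang \cite{LYZ}. Moment--entropy inequalities \cite{LYZ} bound the entropy of $\Dcal$ from above in terms of $N_1(\Dcal)$. There is no reverse bound, since data on a thin spherical shell have arbitrarily small entropy. Hence our inequalities cannot be read off from the classical entropy power inequality \cite{Stam}. To our knowledge, the volumes of these bodies before and after convolution have not been compared for general data.

Several of our tools come from the theory of maximal functions. Lemma \ref{lem:rota} combines Rota's martingale representation \cite{Rota,Stein} with the rearrangement form of Doob's inequality \cite{BD}, and our extremal martingale is that of Dubins and Gilat \cite{DG}. Simulating a martingale by widely separated frequencies is an idea used by Bourgain \cite{Bou83}. Madrid \cite{Madrid} recently used separated scales to show that the centered Hardy--Littlewood operator on the line has Doob's constant as its norm; see \cite{CHMNW} for further work on norms of maximal operators, including those of semigroups. We need a version for homogeneous functions and arbitrary, possibly singular, noise. Our argument for discrete noise is in the spirit of the Baire category constructions in \cite{CCHK}. The main new technical step is Lemma \ref{lem:window}, an entropy estimate for Gaussian noise whose variance depends on the signal.

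\subsection{Notation}

Throughout, $d\ge2$, $|\cdot|$ is the Euclidean norm, and $\kappa_d$ is the volume of the unit ball $B^d$. A \emph{star set} $K$ is given by a Borel radial function $\rho_K:\Sph\to[0,\infty]$. Its gauge is $\|tu\|_K=t/\rho_K(u)$ and its volume is $\frac1d\int\rho_K^d\dd u$. It is a \emph{star body}, written $K\in\Scal^d$, if $\rho_K$ is finite, positive and continuous. For $L\in\Scal^d$, let $U_L$ be the random point of $\partial L$ whose direction has density proportional to $\rho_L^d$. The letters $C,c$ denote positive absolute constants.

Fix $\alpha\in(-d,\infty)\setminus\{0\}$. For a random variable $W\ge0$ put $[W]_\alpha:=(\E W^\alpha)^{1/\alpha}$, with $\infty^{1/\alpha}=0$ if $\alpha<0$. For $X\sim\Dcal$ with density $p$, define a star set $L_\alpha(\Dcal)$ and an optimal loss $N_\alpha(\Dcal)$ by
\[
\rho_{L_\alpha(\Dcal)}(u)^{d+\alpha}:=\int_0^\infty t^{d+\alpha-1}p(tu)\dd t,
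\qquad
N_\alpha(\Dcal):=\inf_{K\in\Scal^d}\vol(K)^{1/d}\big[\|X\|_K\big]_\alpha .
\]
The dual mixed volume inequality \cite{Lutwak} gives (see Lemma \ref{lem:var})
\begin{equation}\label{eq:N}
N_\alpha(\Dcal)^\alpha=d\,\vol(L_\alpha(\Dcal))^{(d+\alpha)/d}.
\end{equation}
We always take $X\sim\Dcal_r$ with a density, $Z\sim\nu$ independent of $X$, and $X+Z\sim\Dcal_n$. If $\alpha>0$, we assume that $X$ and $Z$ have finite moments of order $\alpha$. We call $\Dcal_r$ \emph{regular} if its density is continuous with compact support in $\R^d\setminus\{0\}$ and $L_\alpha(\Dcal_r)\in\Scal^d$.

\section{A Sharp Bound on Shrinkage}\label{sec:sharp}

Our goal is to compute the \emph{shrinkage constant}
\[
c_\alpha(\nu):=\inf_{\Dcal_r:\,N_\alpha(\Dcal_r)>0}\frac{N_\alpha(\Dcal_n)}{N_\alpha(\Dcal_r)} .
\]
For $L\in\Scal^d$, let $c_\alpha(\nu;L)$ be the same infimum over those $\Dcal_r$ for which $L_\alpha(\Dcal_r)$ is a dilate of $L$.

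\subsection{Reduction to star geometry}

The body $L_\alpha(\Dcal_r)$ records one number for each ray, and does not record where on the ray the mass sits. A distribution with a given body can therefore have a different signal-to-noise ratio in each direction. This leads to the following operation.

\begin{definition}
The \emph{noise envelope} of $K\in\Scal^d$, for the exponent $\alpha$, is the star set $K^\nu$ with gauge
\[
\|x\|_{K^\nu}:=\inf_{s>0}\big[\|x+sZ\|_K\big]_\alpha .
\]
\end{definition}

\begin{proposition}\label{prop:dual}
For every noise distribution $\nu$ and every $L\in\Scal^d$,
\[
c_\alpha(\nu)=\inf_{K\in\Scal^d}\Big(\frac{\vol(K)}{\vol(K^\nu)}\Big)^{1/d},
\qquad
c_\alpha(\nu;L)=\inf_{K\in\Scal^d}\frac{\big[\|U_L\|_{K^\nu}\big]_\alpha}{\big[\|U_L\|_K\big]_{-d}} .
\]
Neither constant changes if $\Dcal_r$ is required to be regular.
\end{proposition}

\subsection{The exact constant via martingales}

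A distribution $\nu$ is \emph{self-decomposable} if, for each $s\in(0,1)$, $Z$ has the law of $sZ+Z_s$ for some $Z_s$ independent of $Z$. In words, stronger noise can be obtained by adding further noise to weaker noise.

\begin{theorem}\label{thm:main}
Let $\alpha\in(-d,\infty)\setminus\{0\}$ and $q_\alpha:=\big(\frac{d}{d+\alpha}\big)^{1/\alpha}<1$.
\begin{enumerate}
\item[(i)] If $\nu$ is symmetric and self-decomposable, then $\vol(K^\nu)\le q_\alpha^{-d}\vol(K)$ for all $K\in\Scal^d$. Consequently $N_\alpha(\Dcal_n)\ge q_\alpha N_\alpha(\Dcal_r)$ for all $\Dcal_r$.
\item[(ii)] If $\nu$ is any distribution with $\nu(\{0\})=0$, then $c_\alpha(\nu)\le q_\alpha$.
\end{enumerate}
In particular, $c_1(\nu)=d/(d+1)$ for centered Gaussian noise with any nonzero covariance.
\end{theorem}

\begin{proof}[Proof Sketch]
In (i), the averages $\E\|x+sZ\|_K^\alpha$ are conditional expectations of a reverse martingale indexed by $s$. Doob's inequality controls integrals of their infimum, and homogeneity turns this into a bound on volume. In (ii), we let the radial function of $K$ oscillate at many separated frequencies. Noise of a suitable size averages out the fast oscillations and leaves the slow ones intact. The envelope then computes the minimum of any martingale we choose. See Appendix \ref{app:sharp}.
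\end{proof}

The same construction shows that the best regularizer for the clean data may rank the two distributions in the wrong order.

\begin{corollary}\label{cor:wrong}
Let $\nu$ be symmetric and self-decomposable with $\nu(\{0\})=0$, and write $L_r=L_1(\Dcal_r)$. The infimum of $\E_{\Dcal_n}\|x\|_{L_r}\big/\E_{\Dcal_r}\|x\|_{L_r}$ over regular $\Dcal_r$ equals $d/(d+1)$.
\end{corollary}

\begin{remark}[Likelihood]
The smallest cross-entropy of a model proportional to $e^{-\|x\|_K}$ is $d\log N_1(\Dcal)$ plus a constant \cite{LOSC}. So Gaussian noise can improve the best expected log-likelihood. The supremum of the improvement is $d\log(1+1/d)$, which is less than one nat in every dimension.
\end{remark}

\begin{remark}[Other critic-based losses]
The $\alpha$-divergence losses of \cite{LOS} involve $L_\alpha(\Dcal_r)$ and $L_{\alpha-1}(\Dcal_n)$, and the Hellinger loss involves $L_{-1}(\Dcal_n)$. For negative exponents, a small loss corresponds to a large body. For instance, Theorem \ref{thm:main} gives the sharp bound $\vol(L_{-1}(\Dcal_n))\le(\frac{d}{d-1})^{d/(d-1)}\vol(L_{-1}(\Dcal_r))$.
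\end{remark}

\subsection{Examples}

\begin{ex}[Common noise models]
Centered Gaussian vectors, vectors with independent centered Laplace entries, symmetric stable vectors, and their linear images are symmetric and self-decomposable. Since the envelope is an infimum over all noise levels, Theorem \ref{thm:main}(i) also holds for $X+SZ$ whenever $S>0$ and $(X,S)$ is independent of $Z$. This covers multivariate Student noise and noise with a signal-dependent amplitude.
\end{ex}

\begin{ex}[Uniform noise]\label{ex:unif}
Let $\nu$ be uniform on an origin-symmetric convex body, such as a cube. The associated maximal operator $M$ has norm at most $C$ on $L^2(\R^d)$ \cite{Bou86}. For $\alpha=1$, Jensen's inequality gives $e^{-\|\cdot\|_{K^\nu}/2}\le M(e^{-\|\cdot\|_K/2})$. Squaring and integrating yields $\vol(K^\nu)\le C^2\vol(K)$. Hence $C^{-2/d}\le c_1(\nu)\le d/(d+1)$.
\end{ex}

\section{Shrinking a prescribed body}\label{sec:shape}

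The clean bodies used in Theorem \ref{thm:main}(ii) are highly oscillatory. One might hope that a convex $L_r$ is safe from shrinkage. In fact no shape is safe.

\begin{theorem}\label{thm:shape}
Let $L\in\Scal^d$ and $\Gamma_d:=\Gamma\big(\frac{2d+1}{d+1}\big)<1$.
\begin{enumerate}
\item[(i)] If $\nu(\{0\})=0$, then $c_1(\nu;L)\le\Gamma_d^{(d+1)/d}$. Equality holds if $L=B^d$ and $\nu=\mathcal N(0,\sigma^2I)$ with $\sigma>0$.
\item[(ii)] If $\nu$ is purely atomic, then $c_1(\nu;L)=c_1(\nu)=\nu(\{0\})$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:shape}.

\begin{ex}[The plane]
Let $d=2$. Under white Gaussian noise, the infimum of $\vol(L_n)/\vol(L_r)$ is $(2/3)^{2/3}\approx0.763$. If $L_r$ must be a disc, it is $\Gamma(5/3)\approx0.903$. If the noise is uniform on $\{-1,1\}^2$, it is $0$, even when $L_r$ is a disc. Thus symmetry of the noise is not enough in Theorem \ref{thm:main}(i).
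\end{ex}

\section{An entropy power inequality for star bodies}\label{sec:epi}

We now ask how much growth Gaussian noise forces. Let $\nu$ be a centered Gaussian with nonsingular covariance, and let $\beta_\alpha(d)$ be the largest number such that
\[
N_\alpha(\Dcal_n)^2\ge\beta_\alpha(d)\big(N_\alpha(\Dcal_r)^2+N_\alpha(\nu)^2\big)\qquad\text{for all }\Dcal_r .
\]
An invertible linear map $A$ multiplies $N_\alpha$ by $|\det A|^{1/d}$, so $\beta_\alpha(d)$ does not depend on the covariance. If $\Dcal_r$ is a rescaling of $\nu$, then $N_\alpha(\Dcal_n)^2=N_\alpha(\Dcal_r)^2+N_\alpha(\nu)^2$.

\begin{theorem}\label{thm:epi}
For all $d\ge2$ we have $e^{-C/d}\le\beta_1(d)\le\big(\frac{d}{d+1}\big)^2$. As $d\to\infty$,
\[
\beta_2(d)=1-\frac{\log d-\log\log d+O(1)}{d}.
\]
\end{theorem}

\begin{proof}[Proof Sketch]
As in Proposition \ref{prop:dual}, each direction may select its own noise variance $t$. We group the variances into windows $k\le\sqrt{dt}\le k+1$. Within a window, the selection gains only a controlled amount of entropy. The reason is that the event ``$t$ exceeds a given threshold'' carries at most one bit, which limits how much its conditional score can differ from the overall score along the heat flow. For $\alpha=1$ the windows come with weights of bounded sum. For $\alpha=2$ about $\sqrt{d/\log d}$ windows contribute, and data near a hyperboloid use all of them. See Appendix \ref{app:epi}.
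\end{proof}

\begin{remark}[Only weak noise shrinks]
By Theorem \ref{thm:epi}, Gaussian noise can give $\vol(L_n)<\vol(L_r)$ only if $N_1(\nu)\le CN_1(\Dcal_r)/\sqrt d$.
\end{remark}

\section{Discussion}\label{sec:disc}

The optimal star body loss behaves under Gaussian noise like the square root of an entropy power, up to a factor $1-O(1/d)$. This factor cannot be removed. It arises because a homogeneous regularizer ignores amplitude, while the effect of noise depends on amplitude.

\paragraph{Limitations and future work:} Our near-extremal distributions spread over many scales, and we do not claim that shrinkage is common in real data. We have not determined the exact value of $\beta_1(d)$; it would be interesting to know whether it equals $(d/(d+1))^2$. We also leave open the exact constant in Example \ref{ex:unif}, and a description of all noise distributions with $c_1(\nu)>0$.

\appendix
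\section{Proofs}\label{app}

\subsection{Preliminaries on star sets}

Integration in polar coordinates gives, for $X\sim\Dcal$ and any star set $G$,
\begin{equation}\label{eq:polar}
\E\|X\|_G^\alpha=\int_{\Sph}\rho_{L_\alpha(\Dcal)}^{d+\alpha}\,\rho_G^{-\alpha}\dd u .
\end{equation}
The next lemma is the argument of \cite{LOSC} without continuity assumptions.

\begin{lemma}\label{lem:var}
Formula \eqref{eq:N} holds. Moreover, $\vol(G)^{1/d}[\|X\|_G]_\alpha\ge N_\alpha(\Dcal)$ for every star set $G$ with $\rho_G>0$ and $\vol(G)<\infty$.
\end{lemma}

\begin{proof}
Let $\rho$ be the radial function of $L=L_\alpha(\Dcal)$, and let $N$ be the value claimed for $N_\alpha(\Dcal)$. H\"older's inequality and \eqref{eq:polar} give $\vol(G)^{1/d}[\|X\|_G]_\alpha\ge N$. It remains to show that $N_\alpha(\Dcal)\le N$.

Let $G_k$ have radial function $\rho_k=\min\{k,\max\{1/k,\rho\}\}$, so that $\vol(G_k)\to\vol(L)\in(0,\infty]$. Approximating $\rho_k$ almost everywhere by continuous functions with values in $[1/k,k]$ shows that $N_\alpha(\Dcal)\le\vol(G_k)^{1/d}[\|X\|_{G_k}]_\alpha$. If $\alpha>0$, then $\rho^{d+\alpha}\rho_k^{-\alpha}\le\rho^d+\rho^{d+\alpha}$, which is integrable, so $\E\|X\|_{G_k}^\alpha\to d\vol(L)$. If $\alpha<0$, then $\E\|X\|_{G_k}^\alpha\ge\int_{\{\rho\ge1/k\}}\rho_k^d=d\vol(G_k)-o(1)$. In both cases the claim follows as $k\to\infty$.
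\end{proof}

For $K\in\Scal^d$, the function $(x,s)\mapsto[\|x+sZ\|_K]_\alpha$ is upper semicontinuous on $\R^d\times[0,\infty)$. This follows from dominated convergence if $\alpha>0$ and from Fatou's lemma if $\alpha<0$. Hence $\|\cdot\|_{K^\nu}$ is upper semicontinuous, it is at most $\|\cdot\|_K$, and the infimum defining it may be taken over rational $s$. It is clearly positively homogeneous.

\subsection{Proofs for Section \ref{sec:sharp}}\label{app:sharp}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Conditioning on $X$ gives
\begin{equation}\label{eq:env}
\big[\|X+Z\|_K\big]_\alpha\ge\big[\|X\|_{K^\nu}\big]_\alpha .
\end{equation}
If $L_\alpha(\Dcal_r)$ is a dilate of $L$, then \eqref{eq:polar} gives $[\|X\|_G]_\alpha=[\|X\|_L]_\alpha[\|U_L\|_G]_\alpha$ for every star set $G$. We claim that, as $\Dcal_r$ ranges over such distributions or only over the regular ones,
\begin{equation}\label{eq:fixedK}
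\inf_{\Dcal_r}\frac{[\|X+Z\|_K]_\alpha}{[\|X\|_L]_\alpha}=\big[\|U_L\|_{K^\nu}\big]_\alpha .
\end{equation}
The inequality ``$\ge$'' is \eqref{eq:env}.

For the converse, upper semicontinuity provides star bodies $G_j$ whose gauges decrease strictly to $\|\cdot\|_{K^\nu}$ on the sphere. The set
\[
\Omega=\{x\ne0:[\|x+Z\|_K]_\alpha<\|x\|_{G_j}\}
\]
is open, and for each $u\in\Sph$ it contains $u/s$ for some $s>0$. By compactness of the sphere, there is a continuous $\chi\ge0$ with compact support in $\Omega$ that does not vanish identically on any ray. Let $\Dcal_r$ have density
\begin{equation}\label{eq:density}
p(tu)\ \propto\ \frac{\chi(tu)\,\rho_L(u)^{d+\alpha}}{\int_0^\infty r^{d+\alpha-1}\chi(ru)\dd r}.
\end{equation}
Then $\Dcal_r$ is regular, $L_\alpha(\Dcal_r)$ is a dilate of $L$, and $[\|X+Z\|_K]_\alpha\le[\|X\|_{G_j}]_\alpha$. Letting $j\to\infty$ proves \eqref{eq:fixedK}.

For these distributions $N_\alpha(\Dcal_r)=\vol(L)^{1/d}[\|X\|_L]_\alpha$. Also $[\|U_L\|_K]_{-d}=(\vol(L)/\vol(K))^{1/d}$. The formula for $c_\alpha(\nu;L)$ now follows by exchanging the infima over $K$ and $\Dcal_r$. Applying it with $L=G_j$ gives $c_\alpha(\nu)\le(\vol(K)/\vol(G_j))^{1/d}$, and $\vol(G_j)\to\vol(K^\nu)$. The reverse bound on $c_\alpha(\nu)$ follows from \eqref{eq:env} and Lemma \ref{lem:var}.
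\end{proof}

We need the following form of the Rota--Doob inequality.

\begin{lemma}\label{lem:rota}
Let $(E,\mu)$ be $\R^d$ with Lebesgue measure or $\Sph$ with the uniform probability measure. Let $Q_1,\dots,Q_n$ be commuting Markov kernels that are symmetric with respect to $\mu$, and put $T_k=Q_1\cdots Q_k$. Let $\phi$ be a Borel function of constant sign. Suppose that $b$ is nondecreasing and that $\int\phi w\dd\mu\ge v\,b(v)$ whenever $0\le w\le1$ and $\int w\dd\mu=v\in(0,\infty)$. Then
\[
\int_A\min_{k\le n}T_k^2\phi\dd\mu\ge\int_0^{\mu(A)}b(v)\dd v\qquad\text{whenever }\mu(A)<\infty .
\]
\end{lemma}

\begin{proof}
Let $\mathbb M$ be the $\sigma$-finite law of the chain $Y_0,\dots,Y_n$ with initial measure $\mu$ and transitions $Q_1,\dots,Q_n$. By symmetry, the reversed chain has initial measure $\mu$ and transitions $Q_n,\dots,Q_1$. So $M_k:=T_k\phi(Y_k)$ is the conditional expectation of $\phi(Y_0)$ given $Y_k,\dots,Y_n$. Put $M_*=\min_kM_k$.

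Fix $a\in\R$ and a compact set $E'\subseteq E$. Suppose that $B=\{M_*<a,\ Y_n\in E'\}$ has measure $v>0$. Split $B$ into sets $B_k$ according to the largest $k$ with $M_k<a$. The set $B_k$ depends only on $Y_k,\dots,Y_n$, so
\[
\int_B\phi(Y_0)\dd\mathbb M=\sum_k\int_{B_k}M_k\dd\mathbb M<av .
\]
The image of $\mathbb M|_B$ under $Y_0$ has density at most $1$ with respect to $\mu$. Hence $b(v)<a$. Letting $E'$ increase to $E$, we see that $\mathbb M(M_*<a)$ is at most the length of the interval $\{b<a\}$.

Consequently, $M_*$ on the event $\{Y_0\in A\}$ stochastically dominates $b$ on $(0,\mu(A))$. Finally, $T_k^2\phi(Y_0)=\E[M_k\mid Y_0]\ge\E[M_*\mid Y_0]$ for each $k$. Integrating over $\{Y_0\in A\}$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
A self-decomposable law and the laws of its remainders $Z_s$ are infinitely divisible \cite[Proposition 15.5]{Sato}. Since $\nu$ is symmetric, its characteristic function $\hat\nu$ is therefore positive. For $0=s_0<s_1<\dots<s_n$, it follows that $(\hat\nu(s_k\xi)/\hat\nu(s_{k-1}\xi))^{1/2}$ is the characteristic function of a symmetric law. Let $Q_k$ be convolution with this law. Then $T_k^2\phi(x)=\E\phi(x+s_kZ)$.

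We may assume $\vol(K)=1$. Take $\phi=\|\cdot\|_K^\alpha/\alpha$, whose sublevel sets are dilates of $K$. Among functions $0\le w\le1$ of integral $v$, the indicator of $v^{1/d}K$ minimizes $\int\phi w$. So Lemma \ref{lem:rota} applies with $b(v)=\frac1\alpha\frac{d}{d+\alpha}v^{\alpha/d}$.

Let $A=K^\nu\cap RB^d$, and let the finite sets $\{s_k\}$ increase to the positive rationals. Since $\|\cdot\|_A\ge\|\cdot\|_{K^\nu}$, monotone convergence gives
\[
\frac1\alpha\,\frac{d}{d+\alpha}\vol(A)=\int_A\frac{\|x\|_A^\alpha}{\alpha}\dd x
\ge\int_A\frac{\|x\|_{K^\nu}^\alpha}{\alpha}\dd x
\ge\frac1\alpha\Big(\frac{d}{d+\alpha}\Big)^2\vol(A)^{1+\alpha/d}.
\]
For either sign of $\alpha$, this says that $\vol(A)\le q_\alpha^{-d}$. Let $R\to\infty$ and apply Proposition \ref{prop:dual}.
\end{proof}

Our examples come from the next lemma. Below, $\omega$ is uniform on $(0,1)$.

\begin{lemma}\label{lem:sim}
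Let $\nu(\{0\})=0$ and $L\in\Scal^d$. Let $\psi:[0,1]\to(0,\infty)$ be continuous and nondecreasing, and put $\bar\psi(v)=(\frac1v\int_0^v\psi^\alpha)^{1/\alpha}$. There are star bodies $K_j$ and star sets $G_j\subseteq K_j^\nu$ such that the pairs $(\|U_L\|_{K_j},\|U_L\|_{G_j})$ take values in $[\psi(0),\psi(1)]^2$ and converge in law to $(\psi(\omega),\bar\psi(\omega))$.
\end{lemma}

\begin{proof}
Call a law on $[\psi(0),\psi(1)]^2$ \emph{attainable} if it is the limit law of such a sequence of pairs. The set of attainable laws is weakly closed. Let $\T=\R/\mathbb Z$. For a Borel function $F:\T^n\to[\psi(0),\psi(1)]$, put
\[
F_k(t)=\Big(\int F(t)^\alpha\dd t_{k+1}\cdots\mathrm dt_n\Big)^{1/\alpha},\qquad F_*=\min_{0\le k\le n}F_k .
\]
In Steps 1 and 2 we show that the law of $(F,F_*)$ under Haar measure is attainable. By approximation in $L^1$, we may assume there that $F$ is continuous.

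\emph{Step 1: the bodies.} Let $\theta(x)=x_1/|x|$ and $\Theta_m(x)=(m\theta(x),m^2\theta(x),\dots,m^n\theta(x))\in\T^n$. Define
\[
\|x\|_{K_m}=\|x\|_LF(\Theta_m(x)),\qquad
\|x\|_{G_m}=\max\big\{\|x\|_{K_m^\nu},\ \|x\|_LF_*(\Theta_m(x))\big\}.
\]
On $\partial L$, both gauges take values in $[\psi(0),\psi(1)]$. For nonzero $a\in\mathbb Z^n$, the frequency $\lambda=\sum_ja_jm^j$ satisfies $|\lambda|\to\infty$ as $m\to\infty$. Since $\theta(U_L)$ has a density, the Riemann--Lebesgue lemma shows that the law of $\Theta_m(U_L)$ converges to Haar measure. It therefore suffices to prove that, for each $k$ and almost every $u\in\Sph$,
\begin{equation}\label{eq:simgoal}
\|u\|_{K_m^\nu}\le\|u\|_LF_k(\Theta_m(u))+o(1).
\end{equation}

\emph{Step 2: averaging the fast variables.} For $z\ne0$, the quadratic form $u\mapsto z_1|u|^2-u_1\langle u,z\rangle$ is not identically zero. On the sphere it equals $\langle\nabla\theta(u),z\rangle$. By Fubini's theorem, almost every $u$ thus has $\langle\nabla\theta(u),z\rangle\ne0$ for $\nu$-almost every $z$. Fix such $u$ and $z$, and let $\eps=m^{-k-1/2}$. For $\Phi\in C(\T^n)$, let $\Phi^{(k)}$ be its average over the last $n-k$ variables. We claim that
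\begin{equation}\label{eq:osc}
\int_0^1\Phi(\Theta_m(u+\tau\eps z))\dd\tau-\Phi^{(k)}(\Theta_m(u))\longrightarrow0 .
\end{equation}
By uniform approximation it is enough to treat a character, so that $\Phi\circ\Theta_m=e^{2\pi i\lambda\theta}$ with $\lambda=\sum_ja_jm^j$. If $a_j=0$ for all $j>k$, then $\Phi^{(k)}=\Phi$ and $\lambda\eps\to0$, and \eqref{eq:osc} follows. Otherwise $\Phi^{(k)}=0$ and $|\lambda|\eps\to\infty$. The function $\tau\mapsto\theta(u+\tau\eps z)/\eps$ has first derivative $\langle\nabla\theta(u),z\rangle+O(\eps)$ and second derivative $O(\eps)$. One integration by parts bounds the integral by $O(1/|\lambda\eps|)$. This proves \eqref{eq:osc}.

Taking $\Phi=F^\alpha$ and using continuity of $\|\cdot\|_L$, we get
\[
D_m(z):=\int_0^1\|u+\tau\eps z\|_{K_m}^\alpha\dd\tau-\|u\|_L^\alpha F_k(\Theta_m(u))^\alpha\longrightarrow0 .
\]
If $\alpha>0$, then $\E D_m(Z)\to0$ by dominated convergence. If $\alpha<0$, then $D_m$ is uniformly bounded below, and $\liminf\E D_m(Z)\ge0$ by Fatou's lemma. In both cases \eqref{eq:simgoal} follows from the bound
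$\|u\|_{K_m^\nu}\le(\E\int_0^1\|u+\tau\eps Z\|_{K_m}^\alpha\dd\tau)^{1/\alpha}$.

\emph{Step 3: the martingale.} For $1\le k\le n$, let $I_k\subset\T$ be an open arc of length $(n-k)/(n-k+1)$. Let $\ell(t)$ be the largest $k\ge0$ with $t_1\in I_1,\dots,t_k\in I_k$. Then $\omega_n:=1-\ell/n$ is uniform on $\{1/n,\dots,1\}$. Take $F=\psi(\omega_n)$. For $k>\ell$ we have $F_k=F$. For $k\le\ell$, $F_k$ is the power mean of order $\alpha$ of $\psi$ over $\{1/n,\dots,1-k/n\}$. As $\psi$ is nondecreasing, $F_*=F_\ell=\bar\psi(\omega_n)+o(1)$ uniformly. Letting $n\to\infty$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and Corollary \ref{cor:wrong}]
Apply Lemma \ref{lem:sim} with $L=B^d$ and $\psi(v)=\max\{v,\eps\}^{1/d}$. Then $\E\psi(\omega)^{-d}=1+\log(1/\eps)$. We have $\bar\psi=\psi$ on $(0,\eps]$, and
\[
\Big(\frac{\bar\psi(v)}{\psi(v)}\Big)^\alpha=\frac{d}{d+\alpha}+\frac{\alpha}{d+\alpha}\Big(\frac{\eps}{v}\Big)^{1+\alpha/d}\qquad\text{for }v\ge\eps .
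\]
Hence $\E\bar\psi(\omega)^{-d}=q_\alpha^{-d}\log(1/\eps)+O(1)$ as $\eps\to0$. By Proposition \ref{prop:dual},
\[
c_\alpha(\nu)^d\le\lim_j\frac{\vol(K_j)}{\vol(G_j)}=\frac{\E\psi(\omega)^{-d}}{\E\bar\psi(\omega)^{-d}}\ \xrightarrow{\ \eps\to0\ }\ q_\alpha^d .
\]

For the corollary let $\alpha=1$. The ratio in question is at least $N_1(\Dcal_n)/N_1(\Dcal_r)\ge q_1$. By \eqref{eq:fixedK} with $L=K=K_j$, its infimum is at most $\E\|U_{K_j}\|_{G_j}$. As $j\to\infty$, this converges to $\E[\psi(\omega)^{-d-1}\bar\psi(\omega)]/\E\psi(\omega)^{-d}$, which tends to $q_1$ as $\eps\to0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:shape}}\label{app:shape}

\begin{proof}[Proof of Theorem \ref{thm:shape}(i)]
Here $\alpha=1$, so $\int_0^1\bar\psi=\int_0^1\psi(v)\log(1/v)\dd v$. Proposition \ref{prop:dual} and Lemma \ref{lem:sim} give
\[
c_1(\nu;L)\le\Big(\int_0^1\psi(v)\log\frac1v\dd v\Big)\Big(\int_0^1\psi(v)^{-d}\dd v\Big)^{1/d}.
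\]
Let $\psi$ be $(\log\frac1v)^{-1/(d+1)}$ truncated to take values in $[1/j,j]$. As $j\to\infty$, both integrals tend to $\int_0^1(\log\frac1v)^{d/(d+1)}\dd v=\Gamma_d$. This proves the upper bound.

Now let $L=B^d$ and let $\nu$ be white Gaussian noise. Let $f$ be the restriction of $\|\cdot\|_K$ to the sphere, and let $(H_a)$ be the spherical heat semigroup. Brownian motion started at $u\in\Sph$ has the form $R_t\Xi_{A_t}$, where $R_t$ is its norm, $A_t=\int_0^tR_s^{-2}\dd s$, and $\Xi$ is a spherical Brownian motion independent of $R$ \cite[Section 7.15]{IM}. Since $\E R_t\ge1$,
\[
\|u\|_{K^\nu}=\inf_{t>0}\E\big[R_t\,H_{A_t}f(u)\big]\ge\inf_{a>0}H_af(u).
\]
Let $f^*$ be the nondecreasing rearrangement of $f$ on $(0,1)$. Apply Lemma \ref{lem:rota} with $A=\Sph$, $b(v)=\frac1v\int_0^vf^*$ and $Q_k=H_{(a_k-a_{k-1})/2}$, where $0=a_0<\dots<a_n$. Letting $\{a_k\}$ increase to the nonnegative rationals gives
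\[
\E\|U_L\|_{K^\nu}\ge\int_0^1f^*(v)\log\frac1v\dd v\ge\Gamma_d^{(d+1)/d}\Big(\int_0^1f^*(v)^{-d}\dd v\Big)^{-1/d},
\]
where the last step is H\"older's inequality. The last factor is $[\|U_L\|_K]_{-d}$, so Proposition \ref{prop:dual} gives equality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:shape}(ii)]
Put $\nu_0=\nu(\{0\})$. Since $\E\|X+Z\|_K\ge\nu_0\E\|X\|_K$, we have $c_1(\nu;L)\ge c_1(\nu)\ge\nu_0$.

Fix $\eps\in(0,1)$. The hyperplanes $y^\perp$ with $y\in\mathbb Q^d\setminus\{0\}$ cover a null set of directions. So there is an open cone $O\subset\R^d\setminus\{0\}$ containing all their nonzero points, with $\Prob(U_L\in O)\le\eps^{d+1}$. Let $f=\eps\|\cdot\|_L$ on $O$ and $f=\|\cdot\|_L$ elsewhere. This function is upper semicontinuous, so it is a decreasing limit of gauges of star bodies $K_j$. These satisfy $\vol(K_j)\le(1+\eps)\vol(L)$.

Let $u\in\partial L$ be parallel to no nonzero atom of $\nu$. For each such atom $z$, the set $\{s>0:u+sz\in O\}$ is open. It contains every positive number $-\langle y,u\rangle/\langle y,z\rangle$ with $y$ rational, and so it is dense. By Baire's theorem, there are arbitrarily small $s$ that lie in all of these sets. For such a small $s$,
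\[
\E f(u+sZ)\le\nu_0+\eps\,\E\|u+sZ\|_L\le\nu_0+2\eps .
\]
Thus $\lim_j\|U_L\|_{K_j^\nu}\le\nu_0+2\eps$ almost surely. By dominated convergence and Proposition \ref{prop:dual}, $c_1(\nu;L)\le(1+\eps)^{1/d}(\nu_0+2\eps)$. Let $\eps\to0$.
\end{proof}

\subsection{Proofs for Section \ref{sec:epi}}\label{app:epi}

Here $Z\sim\mathcal N(0,I)$, and $K^\nu$ always denotes the envelope with exponent $1$. Theorem \ref{thm:main} gives $\vol(K^\nu)\le e\vol(K)$. By rotational symmetry, $N_1(\nu)\le N_2(\nu)=\kappa_d^{1/d}\sqrt d$.

For a random vector $Y$ with density $w$, let $h(Y)=-\int w\log w$ and $\Pcal(Y)=e^{2h(Y)/d}/(2\pi e)$. We use the entropy power inequality and Stam's isoperimetric inequality \cite{Stam,DCT}: for $Z$ independent of $Y$,
\begin{equation}\label{eq:stam}
\Pcal(Y+\sqrt tZ)\ge\Pcal(Y)+t,\qquad \int w\,|\nabla\log w|^2\ge\frac{d}{\Pcal(Y)} .
\end{equation}

Fix $K\in\Scal^d$, normalized so that $\vol(K)=\kappa_d/\sqrt2$. For a star set $G$ of finite volume and $\lambda>0$, nonnegativity of relative entropy gives $h(Y)\le\lambda\E\|Y\|_G+\log(d!\vol(G)\lambda^{-d})$. Stirling's formula, whose remainder is decreasing, gives $d!\,\kappa_d\le\sqrt2(2\pi d/e)^{d/2}$. Choosing $\lambda=d/\E\|Y\|_G$ yields the moment--entropy inequality
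\begin{equation}\label{eq:me}
d\,\Pcal(Y)\le\Big(\frac{\vol(G)}{\vol(K)}\Big)^{2/d}\big(\E\|Y\|_G\big)^2 .
\end{equation}
For $t\ge0$ and integers $k\ge0$, define
\[
m_t(x)=\E\|x+\sqrt tZ\|_K,\qquad g_t(x)=m_t(x)^2-dt,\qquad \gamma_k(x)=\inf_{k\le\sqrt{dt}\le k+1}g_t(x).
\]
Applying \eqref{eq:me} to $Y=x+\sqrt tZ$ and $G=K$ shows that $g_t\ge0$.

\begin{lemma}\label{lem:window}
There is an absolute constant $C_0$ such that, for $0\le k\le d$,
\[
\int_{\{\gamma_k<d\}}e^{-\gamma_k(x)/2}\dd x\le(2\pi)^{d/2}\,e^{C_0(1+k^2/d)} .
\]
\end{lemma}

\begin{proof}
We have $\gamma_0\ge\|\cdot\|_{K^\nu}^2-1$ and $\int e^{-\|x\|_{K^\nu}^2/2}\dd x=(2\pi)^{d/2}\vol(K^\nu)/\kappa_d$. This settles $k=0$. For $k\ge1$ the window is $t\in[\tau,\tau+\ell]$, where
\[
\tau=k^2/d,\qquad \ell=(2k+1)/d\le3k/d\le3,\qquad \ell^2\le9\tau/d .
\]
By monotone convergence, we may replace $\gamma_k$ by the minimum $\gamma$ of $g_t$ over finitely many $t$ in the window. The set $\{\gamma<d\}$ is bounded and open, and we may assume that it is nonempty. Let $I$ be the integral of $e^{-\gamma/2}$ over this set. Within this proof, let $X$ have density $e^{-\gamma/2}/I$ on it. Put $P=\Pcal(X)$ and $\mu=\E\gamma(X)/d\in[0,1]$. Since $\log I=h(X)-\frac12\E\gamma(X)$,
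\begin{equation}\label{eq:I}
\frac2d\log\frac{I}{(2\pi)^{d/2}}=1+\log P-\mu .
\end{equation}
We must bound the right side by $C(1+\tau)/d$.

Let $\tau+R$ be the smallest of the chosen times at which $g_t(X)$ is minimal. Thus $R\in[0,\ell]$ is a function of $X$ with finitely many values. Put $\delta=\E R$ and
\[
Y_{s,r}=X+\sqrt{s+\min\{r,R\}}\;Z,\qquad 0<s\le\tau,\quad0\le r\le\ell .
\]
Write the density of $Y_{s,r}$ as $w=w_0+w_1$, where $w_0$ and $w_1$ are the contributions of $\{R\le r\}$ and $\{R>r\}$. Put $\xi=\nabla\log w$ and $\xi_i=\nabla\log w_i$, omitting terms for which $w_i\equiv0$. Each $w_i$ is a finite sum of Gaussian convolutions of compactly supported measures. This justifies the differentiations and integrations by parts below.

\emph{Step 1: choosing $s$.} Fix $r$. The mutual information between $Y_{s,r}$ and $\mathbf 1_{\{R>r\}}$ lies in $[0,\log2]$. Both $w_i$ satisfy $\partial_sw_i=\frac12\Delta w_i$, so the derivative in $s$ of this mutual information is
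\[
\frac12\int w|\xi|^2-\frac12\sum_i\int w_i|\xi_i|^2=-\frac12\sum_i\int w_i|\xi_i-\xi|^2 .
\]
Hence $J(s,r):=\int w_1|\xi_1-\xi|^2$ satisfies $\int_0^\tau J(s,r)\dd s\le2\log2$. By Fubini's theorem, we can fix $s\in(0,\tau)$ with
\begin{equation}\label{eq:J}
\int_0^\ell J(s,r)\dd r\le\frac{2\ell}{\tau}\le\frac6k .
\end{equation}

\emph{Step 2: Fisher information on $\{R>r\}$.} Condition on this event, assuming that it has positive probability. Then $Y_{\tau,\ell}$ has the law of $Y_{\tau,r}+\sqrt{R-r}\,Z'$, where $Z'$ is a new standard Gaussian vector. By the definition of the envelope, and since $\gamma(X)<d$,
\[
\E\big[\|Y_{\tau,r}\|_{K^\nu}\bigm|R>r\big]\le\E\big[m_{\tau+R}(X)\bigm|R>r\big]\le\sqrt{d(1+\tau+\ell)} .
\]
By \eqref{eq:me} with $G=K^\nu$, the conditional law of $Y_{\tau,r}$ has entropy power at most
\[
e^{2/d}(1+\tau+\ell)=:1+\tau+\eta,\qquad\text{where }\ 0\le\ell\eta\le C(1+\tau)/d .
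\]
By the first inequality in \eqref{eq:stam}, the conditional law of $Y_{s,r}$ has entropy power at most $1+s+\eta$. The second then gives
\begin{equation}\label{eq:fisher}
\int w_1|\xi_1|^2\ge\frac{d\,\Prob(R>r)}{1+s+\eta}.
\end{equation}

\emph{Step 3: varying $r$.} The function $r\mapsto h(Y_{s,r})$ is continuous. Away from the finitely many values of $R$, we have $\partial_rw=\frac12\Delta w_1$. Therefore
\[
\partial_r\log\Pcal(Y_{s,r})=\frac1d\int w_1\langle\xi_1,\xi\rangle
\ge\frac{1-1/k}{d}\int w_1|\xi_1|^2-\frac{k}{4d}J(s,r),
\]
where we used $\langle\xi_1,\xi_1-\xi\rangle\le\frac1k|\xi_1|^2+\frac k4|\xi_1-\xi|^2$. Integrate over $r\in[0,\ell]$, using \eqref{eq:J}, \eqref{eq:fisher} and $\delta/k\le3/d$. This gives
\begin{equation}\label{eq:growth}
\log\frac{\Pcal(Y_{s,\ell})}{\Pcal(Y_{s,0})}\ge\frac{\delta}{1+s+\eta}-\frac5d .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:stam} and \eqref{eq:me}, we have $\Pcal(Y_{s,0})\ge P+s$ and
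\[
\Pcal(Y_{s,\ell})+\tau-s\le\Pcal(Y_{\tau,\ell})\le\frac1d\,\E\,m_{\tau+R}(X)^2=\mu+\tau+\delta .
\]
Inserting these bounds into \eqref{eq:growth} gives
\[
e^{5/d}(\mu+s+\delta)\ge(P+s)\Big(1+\frac{\delta}{1+s+\eta}\Big).
\]
Since $\mu+s+\delta\le4+\tau$ and $\delta\le\ell$, it follows that
\[
\mu\ge P+\delta\,\frac{P-1-\eta}{1+s+\eta}-\frac{C(1+\tau)}{d}\ge P-\ell(1-P)_+-\frac{C'(1+\tau)}{d}.
\]
Finally, $1+\log P-P\le-\frac12(1-P)_+^2$. So the right side of \eqref{eq:I} is at most $\ell^2/2+C'(1+\tau)/d$, and $\ell^2\le9\tau/d$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:epi}]
The bound $\beta_1(d)\le(d/(d+1))^2$ follows from Theorem \ref{thm:main}(ii).

For the lower bounds, put $C_1=2C_0+2$. For each $x\ne0$ we have $\inf_t(g_t(x)+C_1t)>0$, because $g_t(x)$ is nonnegative, continuous in $t$, and positive at $t=0$. If $G$ is a star set whose gauge is finite and positive on the sphere, then polar coordinates give
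\begin{equation}\label{eq:shell}
\int_{\{\sqrt d-1<\|x\|_G<\sqrt d\}}\frac{e^{-\|x\|_G^2/2}}{(2\pi)^{d/2}}\dd x
=\frac{\vol(G)}{\kappa_d}\,\Prob\big(\sqrt d-1<|Z|<\sqrt d\big)\ge c\,\frac{\vol(G)}{\kappa_d},
\end{equation}
where the last step uses the central limit theorem.

\emph{Lower bound on $\beta_1$.} Fix $b>0$ and define a homogeneous function by
\[
\|x\|_G=\inf_{t\ge0}y_t(x),\qquad y_t(x)=\sqrt{1+b^2}\sqrt{m_t(x)^2+C_1t}-b\sqrt{dt}\ \ge0 .
\]
Expanding squares gives the identity
\begin{equation}\label{eq:lagrange}
y_t^2=g_t+C_1t+\frac{(by_t-\sqrt{dt})^2}{1+b^2}.
\end{equation}
In particular, $\|\cdot\|_G$ is positive on the sphere. We claim that $\vol(G)\le C\kappa_d$, uniformly in $b$.

Let $x$ lie in the shell in \eqref{eq:shell}. Take any $t$ with $y_t(x)<\sqrt d$, and let $k=\lfloor\sqrt{dt}\rfloor$. By \eqref{eq:lagrange}, $k\le d$ and $\gamma_k(x)<d$. Moreover $|by_t-\sqrt{dt}|\ge|k-b\sqrt d|-(b+1)$, so the last term of \eqref{eq:lagrange} is at least $\frac{(k-b\sqrt d)^2}{2(1+b^2)}-2$. Letting $y_t(x)$ approach $\|x\|_G$, we obtain
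\[
e^{-\|x\|_G^2/2}\le\sum_{k=0}^d\mathbf 1_{\{\gamma_k(x)<d\}}\exp\Big(1-\frac{\gamma_k(x)}2-\frac{C_1k^2}{2d}-\frac{(k-b\sqrt d)^2}{4(1+b^2)}\Big).
\]
By \eqref{eq:shell} and Lemma \ref{lem:window},
\[
\frac{\vol(G)}{\kappa_d}\le C\sum_{k\ge0}\exp\Big(-\frac{k^2}{d}-\frac{(k-b\sqrt d)^2}{4(1+b^2)}\Big).
\]
For $b\le1$ this sum is clearly bounded. For $b>1$, the terms with $k\le b\sqrt d/2$ contribute at most $(1+\sqrt d)e^{-d/32}$, and the others at most $Cbe^{-b^2/4}$. This proves the claim.

Now use $\|x\|_G\le y_1(x)$ and $m_1^2+C_1\le(1+C_1/d)m_1^2$. Taking expectations over $X\sim\Dcal_r$ and applying Lemma \ref{lem:var}, we get
\[
\sqrt{1+b^2}\sqrt{1+C_1/d}\ \E\|X+Z\|_K\ge\E\|X\|_G+b\sqrt d\ge(C\kappa_d)^{-1/d}\big(N_1(\Dcal_r)+bN_1(\nu)\big).
\]
Choose $b=N_1(\nu)/N_1(\Dcal_r)$, multiply by $\vol(K)^{1/d}=(\kappa_d/\sqrt2)^{1/d}$, and take the infimum over $K$. This gives $\beta_1(d)\ge e^{-C/d}$.

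\emph{Lower bound on $\beta_2$.} Let $\Lambda=C_1+\frac12\log d$ and define $\|x\|_G^2=\inf_{t\ge0}(g_t(x)+\Lambda t)$. On the shell, $e^{-\|x\|_G^2/2}\le\sum_{k\le d}\mathbf 1_{\{\gamma_k(x)<d\}}e^{-\gamma_k(x)/2-\Lambda k^2/(2d)}$. Hence
\[
\frac{\vol(G)}{\kappa_d}\le C\sum_{k\ge0}e^{-k^2\log d/(4d)}\le C'\sqrt{\frac{d}{\log d}} .
\]
Also $\E\|X+Z\|_K^2\ge\E\,m_1(X)^2\ge\E\|X\|_G^2+d-\Lambda$. By Lemma \ref{lem:var},
\[
N_2(\Dcal_n)^2\ge\Big(\frac{c\log d}{d}\Big)^{1/d}N_2(\Dcal_r)^2+2^{-1/d}\Big(1-\frac\Lambda d\Big)N_2(\nu)^2 .
\]
Both coefficients are at least $1-(\log d-\log\log d+C)/d$.

\emph{Upper bound on $\beta_2$.} Let $d$ be large, and put $\eta=1/\log d$ and $M=\eta^{-1/2}$. Write $x=(x_1,x')\in\R\times\R^{d-1}$. Define a star body $K'$ and a star set $G$ by
\[
\|x\|_{K'}^2=|x'|^2+(x_1-M|x'|)^2,\qquad
G=\big\{x:|x'|\le1,\ (1+\eta)|x'|\le x_1/M\le(1+2\eta)|x'|\big\}.
\]
The body $K'$ is the image of $B^d$ under a volume-preserving shear, so $\vol(K')=\kappa_d$. Moreover
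\[
\vol(G)=M\eta\,\tfrac{d-1}{d}\,\kappa_{d-1}\ge c\sqrt{\eta d}\,\kappa_d .
\]
On the cone generated by $G$ we have $\|x\|_G=|x'|$.

Let $\chi$ be the indicator of the part of this cone where $d-1\le x_1^2/M^2-|x'|^2\le d$. Define $\Dcal_r$ by \eqref{eq:density} with $\alpha=2$ and with $G$ in place of $L$, setting $p=0$ off the cone. Then $L_2(\Dcal_r)$ is a dilate of $G$. By \eqref{eq:N} and \eqref{eq:polar},
\[
N_2(\Dcal_r)^2=\vol(G)^{2/d}a,\qquad\text{where }\ a:=\E|X'|^2\ge\frac{d-1}{8\eta}.
\]
The last bound holds because $x_1^2/M^2-|x'|^2\le8\eta|x'|^2$ on the cone.

Fix $x$ with $\chi(x)=1$ and let $W=|x'+Z'|$, where $Z=(Z_1,Z')$. Then $\E W^2=|x'|^2+d-1$, and $\operatorname{Var}W\le1$ by the Gaussian Poincar\'e inequality. So $0\le x_1^2/M^2-(\E W)^2\le2$, and hence $\E(x_1/M-W)^2\le3$. It follows that
\[
\E\|x+Z\|_{K'}^2=\E W^2+1+M^2\,\E(x_1/M-W)^2\le|x'|^2+d+3/\eta .
\]
Put $V=(c^2\eta d)^{1/d}=1+(\log(\eta d)+O(1))/d$. Using $K'$ to bound $N_2(\Dcal_n)$, we obtain
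\[
\beta_2(d)\le\frac{a+d+3/\eta}{Va+d}=1-\frac{V-1}{V+d/a}+O\Big(\frac1d\Big).
\]
Since $V+d/a=1+O(1/\log d)$, the right side equals $1-(\log d-\log\log d+O(1))/d$.
\end{proof}

\end{document}
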